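# Provably Robust Watermarks with Open-Source Detectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Watermarks embedded in the weights of a language model make it possible to recognize models derived from an open-source release. Existing schemes keep the detection key secret, since whoever holds it can remove the watermark. We show that the detector can be released along with the model. Assuming one-way functions, we give a public detector for the Gaussian watermark of Christ, Gunn, Malkin and Raykova. Its false positive rate is negligible unconditionally. The watermark is unremovable by efficient adversaries who hold the weights and the entire detector but have limited prior knowledge of the original model.

If the adversary knows each original weight up to Gaussian error $\sigma$, then over a wide range of $\sigma$, every unflagged model it can produce has root-mean-square error nearly $\sigma$. It might as well have ignored the release. This is optimal even among secret-key schemes. We also detect the watermark from text, with quality measured by cross-entropy and no restriction on the architecture of the adversary's model. Finally, we prove that one-way functions are necessary, and that the number of independent responses a public detector reads must grow with the adversary's training data.

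## 1 Introduction

Language models with public weights are fine-tuned, distilled and redeployed by parties their providers never see. A watermark placed in the sampling code does not survive this, because the user can replace the code. Christ, Gunn, Malkin and Raykova [CGMR24] therefore put the watermark in the weights. They add noise $\Delta\sim\mathcal N(0,\varepsilon^2I)$ to $n$ weights, a change of norm about $\varepsilon\sqrt n$. They show that an adversary who is uncertain about the original weights must move almost $\sqrt n$ times as far to escape detection.

In that scheme the model is open but the detector is not. The detection key is $\Delta$ itself, and subtracting it restores the original model. An auditor must send every question to the provider, and a single leak of the key ends the guarantee.

Whether a detector can safely be published has been asked since the 1990s [CL97]. The usual obstacle is the *sensitivity attack*: find the boundary of the flagged region, probe it to learn its direction, and cross it by the shortest route. Fairoze et al. [FOV+25] observe that no scheme is known to resist removal in the white-box setting.

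One public detector is trivial: flag everything within $\varepsilon\sqrt n/2$ of the released weights. Doing much better looks paradoxical. The detector must flag whatever the adversary produces in a ball far larger than the watermark. It must clear the original model, and every independently built model, in that same ball. And it may know nothing that the adversary does not.

**Our contributions.** We construct such a detector, without changing the distribution of the released weights. To our knowledge, it is the first public detector for general model weights for which removal provably costs much more than embedding.

- *A general construction* (Theorems 1 and 2). Take any procedure that uses a suspect object to repair noisy weights. We turn it into a public detector. The suspect can be a weight vector, a collection of text, or anything else.
- *Optimal detection from weights* (Theorems 3 and 4). Suppose the adversary knows each weight up to Gaussian error $\sigma$, where $\varepsilon\ll\sigma\ll\varepsilon\sqrt{n/\lambda}$ and $\lambda$ is the security parameter. Then removal requires Euclidean error $(1-\eta)\sigma\sqrt n$, for any constant $\eta>0$. One public key works for all such $\sigma$ at once. At the top of the range, removal costs $\Omega(\sqrt{n/\lambda})$ times as much as embedding. A version holds for every efficiently computable norm.
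- *Detection from text* (Theorem 5). The adversary may publish any sampler. Under conditions on the released model alone, it is flagged whenever its cross-entropy is low. We verify the conditions for the output layer of an arbitrary network.
- *Limits* (Theorems 6–8). The Euclidean bound cannot be improved even with a secret key. One-way functions are necessary. A public detector that reads too few independent responses can be evaded at no expected cost in quality.

## 2 Technical Overview

**Formalizing unremovability (Section 4.1).** We use the removal game of [CGMR24], except that the adversary also receives the detection key. Write $w^*$ for the original weights and $y=w^*+\varepsilon G$ for the release, where $G$ is standard Gaussian. An adversary who knows $w^*$ always wins, so its knowledge must be limited. We measure it by the number of nats that $y$ and the adversary's side information reveal about $G$. For an adversary who knows $w^*$ up to Gaussian error $\sigma$, this is about $n\varepsilon^2/2\sigma^2$.

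**Our scheme (Section 5).** The detector looks for knowledge that a derived model lacks. Suppose $z$ was built independently of the release and lies at distance $\tau\sqrt n$ from $w^*$. Then
$$y-z=\varepsilon G+(w^*-z)$$
is a noisy copy of $G$. It carries about $n\varepsilon^2/2\tau^2$ nats about $G$, which is more than the adversary has whenever $\tau<\sigma$.

The provider picks a random string $s$ whose length lies between these two amounts. It publishes a hash of $s$, and a random rotation $U$ that takes the direction of $G$ to a codeword for $s$. An independent $z$ recovers $s$ by decoding $U(y-z)$. The detector flags $z$ if it is close to $y$ *and fails to recover $s$*.

**Proving unremovability (Theorem 1).** A nearby unflagged model yields a preimage of the hash. The adversary has too little information to guess $s$, and finding a different preimage is computationally hard.

This also explains why the sensitivity attack fails. The only boundary the adversary can find is the outer one, where $z$ stops being close to $y$. That boundary depends on $y$ alone.

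**Proving soundness (Theorem 2).** For text and for nonlinear networks, there is no distance from $y$ that tells us whether an innocent suspect ought to recover $s$. The detector finds out by experiment. It adds fresh noise $\varepsilon G'$ to the release and uses the suspect to compute a direction $v$ in which the weights appear to have been damaged. For text, $v$ is a fine-tuning gradient.

If the suspect is independent of the release, $v$ depends on $G$ and $G'$ only through $G+G'$. So $v$ is about as correlated with $G$ as with $G'$. The detector can measure the second correlation, and it demands $s$ only when that correlation is large. This argument is exact and uses no property of the network.

## 3 Related work

The Gaussian watermark and the removal game are due to [CGMR24]. They assume that the adversary's posterior on $w^*$ is $\mathcal N(y,\varepsilon^2I)$, which is the limit $\sigma\to\infty$ of our model. Their analysis of text covers adversaries who change only the output biases, under further approximation and independence assumptions. We do not rely on it. Later weight-embedded schemes include GaussMark [BSR25], MarkTune [ZWB25] and OpenStamp [BRP26]. We take from GaussMark the idea of correlating Gaussian noise with the gradient of a text's log-likelihood. As far as we know, none of these schemes claims security once its detector is published.

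Early proposals for public detection include [FD99]. For language models, [FGJ+23] and [LSS26] embed signatures during sampling and tolerate limited edits to the text. They do not apply when the adversary controls the sampler. The image watermark of [FOV+25] is public and survives accidental changes, but does not address deliberate removal. Milis et al. [MSS+26] publish half of a key and keep the other half secret. The generic attack of [ZEF+24] uses a quality oracle, which in our setting is an additional source of knowledge about $w^*$.

The closest idea comes from watermarking pseudorandom functions, where public extraction is known [CHN+16, YYAS22]. In the basic construction of Yang, Yu, Au and Susilo [YYAS22], the marked function loses its value at a point, and a public hint lets anyone check whether a circuit has the original value. We borrow from this work the idea of recognizing a marked object by what it no longer knows. There the designer chooses a function family with cryptographic structure. Here the weights are given to us, the adversary has partial knowledge of all of them, and innocent models agree with the original only roughly.

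Publishing a hash together with error-correction data is a fuzzy commitment [JW99], and the counting argument is that of the wiretap channel [Wyn75]. Rotating a Gaussian vector onto a codeword comes from quantum key distribution [LAB+08]. Adding a second copy of the noise is used to train denoisers in [MSZC20], and is related to Stein's risk estimate [Ste81]. We use it to decide publicly when an innocent suspect must be able to open the commitment.

## 4 Preliminaries and definitions

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\mathcal N$ for $\mathcal N(0,I_n)$. All dimensions and sample sizes are polynomial in $\lambda$, and $n\ge\lambda$. A probability is *negligible* if it is $\lambda^{-\omega(1)}$, and *overwhelming* if its complement is negligible. *Efficient* adversaries are non-uniform probabilistic polynomial-time algorithms, and one-way functions are secure against them. Real numbers are stored to polynomially many bits. As in [CGMR24], we write the analysis over the reals and ignore rounding. Appendix A.2 fixes notation for language models.

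We use two standard tools.

**Fact 1** ([NY89, Rom90]). *Suppose one-way functions exist. For every polynomial $k$ there is an efficient family of hash functions $h:\{0,1\}^k\to\{0,1\}^\lambda$ with the following property. If $s$ is chosen independently of $h$, an efficient algorithm given $(h,s)$ finds $s'\ne s$ with $h(s')=h(s)$ only with negligible probability.*

**Fact 2** (Concatenated codes [For66]). *For every $\alpha>0$ there is $\delta>0$ such that, for all large $k_0$, there is a binary code with $k_0$ message bits and block length $N\le(1+\alpha)k_0$ that can be encoded, and decoded from any $\delta N$ errors, in polynomial time.*

### 4.1 Watermarks

A *content distribution* $\mathcal C$ produces weights $w^*\in\mathbb R^n$ and side information $\mathsf{aux}$ for the adversary. It need not be efficiently samplable. A *loss function* $L(w^*,z)$ measures the quality of a suspect $z$. For weight vectors, $L_2(w^*,z)=\|z-w^*\|$.

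**Definition 1** (Public watermark). A public watermark consists of two randomized polynomial-time algorithms. $\mathsf{Watermark}(1^\lambda,w^*)$ outputs released weights $y$ and a public key $\mathsf{pk}$ that includes $y$. $\mathsf{Detect}_{\mathsf{pk}}(z)$ outputs $\mathsf{true}$, in which case $z$ is *flagged*, or $\mathsf{false}$.

**Definition 2** (Unremovability). Draw $(w^*,\mathsf{aux})\gets\mathcal C$ and $(y,\mathsf{pk})\gets\mathsf{Watermark}(1^\lambda,w^*)$. The adversary receives $(\mathsf{pk},\mathsf{aux})$ and outputs $z$. It wins if $z$ is not flagged and $L(w^*,z)\le\ell$. The watermark is *$(\mathcal C,L,\ell)$-unremovable* if every efficient adversary wins with negligible probability.

**Definition 3** (Soundness). The watermark is *sound* if, for all fixed $w^*$ and $z$, the probability that $z$ is flagged is negligible. The probability is over the coins of both algorithms.

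Soundness protects every suspect made without the release, however much its maker knows about $w^*$. In particular it protects $w^*$.

The next two definitions concern a release $y=w^*+\varepsilon G$ with $G\sim\mathcal N$.

**Definition 4** (Knowledge of the noise). Let $V=(y,\mathsf{aux})$ and let $P$ be the joint law of $(G,V)$. For any reference distribution $Q$ with $P\ll\mathcal N\otimes Q$, the adversary's *knowledge* is the random variable
$$\iota=\ln\frac{dP}{d(\mathcal N\otimes Q)}(G,V).$$

If $Q$ is the law of $V$, then $\mathbb E\,\iota$ is the mutual information between $G$ and $V$. The assumption of [CGMR24] is $\iota=0$.

**Definition 5** ($\sigma$-uncertain). $\mathcal C$ is *$\sigma$-uncertain* if $w^*=\mu+\sigma Z$, where $Z\sim\mathcal N$ is independent of $(\mu,\mathsf{aux})$.

The pair $(\mu,\mathsf{aux})$ is arbitrary and unknown to the provider. One can think of $\mu$ as the adversary's own best model.

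**Lemma 1.** *Let $\mathcal C$ be $\sigma$-uncertain. Add to $\mathsf{aux}$ the vector $\mu$ and $M\ge0$ clean examples from the language model $p_{w^*}$. For a suitable $Q$, with probability at least $1-2e^{-\lambda}$,*
$$\iota\le\frac12\left(\frac{\varepsilon\|G\|}{\sigma}+\sqrt{2\lambda}\right)^2+M\,\chi^2(p_{w^*}\|p_y).$$

The proof is in Appendix A.3.1.

## 5 Watermarking scheme

We first describe the scheme for an arbitrary kind of suspect. Sections 5.1 and 5.2 specialize it to weights and to text.

**Definition 6** (Repair procedure and score). A *repair procedure* is a randomized polynomial-time algorithm $\mathsf{Rep}(w,z)$ with output in $\mathbb R^n$, fixed before the watermark is drawn. For $G'\sim\mathcal N$ and $v=\mathsf{Rep}(y+\varepsilon G',z)$, let
$$\mathsf{score}_\varepsilon(y,z)=\frac{\mathbb E\langle v,G'\rangle}{\sqrt{\mathbb E\|v\|^2}}.$$
The score is $0$ if the denominator is zero or infinite.

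The score measures how well $z$ locates fresh noise added to the release. It involves no secret.

**Parameters.** Fix a constant $\eta\in(0,1]$, a noise level $\varepsilon$, and a bound $b$ on the adversary's knowledge. Define $\alpha$ by $(1+\alpha)^7=1+\eta$ and take $\delta$ from Fact 2. Let $q$ be a constant power of two with $2q^{-\alpha^2}\le\delta/2$. Let $k$ be the least multiple of $\log_2q$ that is at least $b/\ln2+2\lambda$. Put
$$t_0=(1+\alpha)^6\sqrt{2b},\qquad t=t_0+2\sqrt\lambda.$$

**The code.** Cut $s\in\{0,1\}^k$ into $\log_2q$ equal pieces, and encode each into $N$ bits by Fact 2. The $j$th bits of these codewords form a symbol $a_j\in[q]$. Arrange the first $Nq$ coordinates of $\mathbb R^n$ in $N$ blocks of size $q$.

$\mathsf{Enc}(s)$ is the unit vector with entry $N^{-1/2}$ at position $a_j$ of each block $j$, and zeros elsewhere. $\mathsf{Dec}$ takes the position of the largest entry in each block and runs the binary decoders, returning $0^k$ if they fail. It recovers $s$ if at most $\delta N$ of these positions are wrong.

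> **Algorithm 1:** $\mathsf{Watermark}(1^\lambda,w^*)$
> 1. Draw $G\sim\mathcal N$ and set $y=w^*+\varepsilon G$.
> 2. Draw $s\in\{0,1\}^k$ uniformly, and draw a hash function $h$ from Fact 1.
> 3. Draw $U$ uniformly among orthogonal matrices with $UG=\|G\|\,\mathsf{Enc}(s)$.
> 4. Return $y$ and $\mathsf{pk}=(y,U,h,h(s))$.

> **Algorithm 2:** $\mathsf{Detect}_{\mathsf{pk}}(z)$
> 1. Repeat $3\lambda n^2$ times:
>    - Draw $G'\sim\mathcal N$ and compute $v\gets\mathsf{Rep}(y+\varepsilon G',z)$.
>    - If $\langle v,G'\rangle>t\|v\|$ and $h(\mathsf{Dec}(Uv))\ne h(s)$, return $\mathsf{true}$.
> 2. Return $\mathsf{false}$.

**Theorem 1.** *Assume one-way functions exist. For every $\eta\in(0,1]$ there is a constant $C$ such that the following holds when $C\lambda\le b\le n/C$. For every repair procedure, content distribution, reference $Q$ and efficient adversary with output $z$,*
$$\Pr\Big[\iota\le b,\ \ \mathsf{score}_\varepsilon(y,z)\ge(1+\eta)\sqrt{2b},\ \text{ and $z$ is not flagged}\Big]$$
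*is negligible.*

**Theorem 2.** *For the same parameters, every repair procedure, and all fixed $w^*$ and $z$, the probability that $z$ is flagged is at most $15\lambda n^2e^{-\lambda}$. This needs no computational assumption.*

The proofs are in Appendices A.3.2 and A.3.3. It remains to show that high quality forces a high score. We assume one-way functions for the rest of this section.

### 5.1 Detecting the watermark from the weights of the model

Here the provider does not need to know how much the adversary knows. It splits the noise into $O(\log n)$ independent parts of geometrically decreasing size and runs Algorithm 1 on each. The detector uses $\mathsf{Rep}(w,z)=w-z$.

**Theorem 3.** *For every $\eta\in(0,1)$ there is a constant $C$ such that, for all $n\ge C\lambda$ and $\varepsilon>0$, there is a sound public watermark with $y\sim\mathcal N(w^*,\varepsilon^2I)$ and the following property. For every $\sigma$ with*
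$$C\varepsilon\le\sigma\le\varepsilon\sqrt{n/(C\lambda)}\tag{1}$$
*and every $\sigma$-uncertain $\mathcal C$, the watermark is $\big(\mathcal C,L_2,(1-\eta)\sigma\sqrt n\big)$-unremovable.*

An adversary holding $\mu$ was already at distance about $\sigma\sqrt n$ from $w^*$. So the release and its detector are almost useless for building an unflagged model.

For other norms, it is enough that the set of acceptable errors has small volume.

**Theorem 4.** *Let $B\subset\mathbb R^n$ be a symmetric convex body with a polynomial-time membership test, lying between centered balls of radii $2^{-{\rm poly}(\lambda)}$ and $2^{{\rm poly}(\lambda)}$. Let $L_B(w^*,z)=\|z-w^*\|_B$. Suppose $\varepsilon G\in B$ with overwhelming probability, and $n\ge C\lambda$ for an absolute constant $C$.*

*Then there is a sound public watermark with $y\sim\mathcal N(w^*,\varepsilon^2I)$ that is $(\mathcal C,L_B,1)$-unremovable for every $\sigma$-uncertain $\mathcal C$ such that (1) holds and*
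$$\operatorname{vol}(B)^{1/n}\le\sigma/3.$$

For example, removal requires $\ell_1$ error at least $\sigma n/17$, while $\mu$ has $\ell_1$ error about $0.8\sigma n$. Theorems 3 and 4 are proved in Appendix A.3.4.

### 5.2 Detecting the watermark from text

An adversary can permute neurons, distill into another architecture, or offer only an API. We now let it output any polynomial-size stateless sampler $R$, which maps a context to a random token. Quality is excess cross-entropy on a public distribution $\mathcal D$ of contexts:
$$L_{\rm KL}(w^*,R)={\rm KL}(p_{w^*}\|R).$$

Let $J_w(c)$ be the Jacobian of the logits of the *released* architecture, rescaled so that $\|J_w(c)\|_{\rm op}\le1$. The proof allows any efficiently computable matrix with this bound. With $e_x$ the indicator vector of token $x$, put
$$g_w(c,x)=J_w(c)^{\mathsf T}\big(p_w(c)-e_x\big).$$
Up to the rescaling, this is the gradient of the cross-entropy loss on the example $(c,x)$.

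> **Algorithm 3:** $\mathsf{TextDetect}_{\mathsf{pk}}(R)$
> 1. Draw contexts $c_1,\dots,c_m\sim\mathcal D$ and obtain one response $x_i\sim R(c_i)$ to each.
> 2. Run Algorithm 2 on $z=(c_i,x_i)_{i\le m}$, with $\mathsf{Rep}(w,z)=\frac1m\sum_i g_w(c_i,x_i)$.

By Theorem 2, this detector is sound for every architecture. Unremovability needs the weights to affect the text in many directions.

**Definition 7** (Responsive). The weights $y$ are *$(r,\gamma,\beta,\kappa)$-responsive* if the following hold for $w=y+\varepsilon G'$ with $G'\sim\mathcal N$.

1. With probability at least $1-e^{-\lambda}$, $\ \|\mathbb E_c\,J_w(c)^{\mathsf T}J_w(c)\|_{\rm op}\le1/r$.
2. The function $H(c,x)=\varepsilon^{-1}\,\mathbb E_{G'}\langle g_w(c,x),G'\rangle$ satisfies $|H|\le\beta$. Its mean is at least $\gamma>0$ when $c\sim\mathcal D$ and $x\sim p_y(c)$.
3. $\mathbb E_{G'}\,{\rm KL}(p_y\|p_w)\le\kappa$.

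Here $r$ is an effective dimension, $H$ measures the curvature of the loss near $y$, and $\kappa$ is the quality cost of the noise. These conditions concern only the released model.

**Theorem 5.** *There is an absolute constant $C$ for which the following holds. Let $\mathcal C$ be $\sigma$-uncertain, and give the adversary $M$ clean examples in addition. Set*
$$b=\frac{n\varepsilon^2}{\sigma^2}+M\kappa+C\lambda,\qquad m=\left\lceil\frac{C\lambda}{\gamma^2}\Big(\frac b{\varepsilon^2}+\beta^2\Big)\right\rceil,\qquad \ell=\frac{\gamma^2}{C}\min\left\{\frac{r\varepsilon^2}{b},\frac1{\beta^2}\right\}.$$
*Suppose $b\le n/C$ and $\kappa\le\ell$. Call the release* good *if $y$ is $(r,\gamma,\beta,\kappa)$-responsive and $\chi^2(p_{w^*}\|p_y)\le\kappa$. Then for every efficient adversary with output $R$,*
$$\Pr\big[\text{the release is good},\ L_{\rm KL}(w^*,R)\le\ell,\ \text{and }\mathsf{TextDetect}_{\mathsf{pk}}(R)=\mathsf{false}\big]$$
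*is negligible.*

The adversary has no influence on whether the release is good. For the output layer of a network, the conditions are explicit.

**Lemma 2.** *Let $w$ be a matrix and let the logits be $w\phi(c)$, where $\phi$ is any fixed network with $\|\phi(c)\|=1$. Let $\varepsilon\le1$. Then $y$ is responsive with*
$$r=\frac1{\|\mathbb E_c\,\phi(c)\phi(c)^{\mathsf T}\|_{\rm op}},\qquad\gamma=e^{-1}\,\mathbb E_c\big[1-\|p_y(c)\|^2\big],\qquad\beta=1,$$
*and any $\kappa\ge\varepsilon^2/2$. Moreover $\mathbb E_G\,\chi^2(p_{w^*}\|p_y)\le2\varepsilon^2$.*

The proofs of Theorem 5 and Lemma 2 are in Appendices A.3.5 and A.3.6.

To interpret the bounds, suppose that two independent responses of the released model differ with constant probability, so that $\gamma$ is constant. Suppose $\lambda\ll r\le M$ and $M\ge n/\sigma^2$. Take $\varepsilon^2=\lambda/M$ and $\kappa=200\varepsilon^2$. By Markov's inequality, the $\chi^2$ condition holds for 99% of keys. The watermark then costs $O(\lambda/M)$ in cross-entropy, removal costs $\Omega(r/M)$, and the detector reads $O(\lambda M)$ responses.

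The rate $r/M$ cannot be improved in general. Take two tokens and $r$ equally likely contexts with orthonormal features. The add-one estimator, trained from scratch on $M$ examples, has expected loss at most $r/(M+1)$, and no sound detector flags it.

## 6 Limits of public detection

We first show that a secret key would not improve the removal radius. Part (b) is the familiar noise-addition attack, as in [ZZS+24].

**Theorem 6.** *Consider any sound watermark, with a public or a secret detection key.*

*(a) If $\mathcal C$ is $\sigma$-uncertain and $\mathsf{aux}=\mu$, the watermark is not $(\mathcal C,L_2,(1+\eta)\sigma\sqrt n)$-unremovable for any constant $\eta>0$.*

*(b) If $\|y-w^*\|\le2\varepsilon\sqrt n$ with overwhelming probability, the watermark is not $(\mathcal C,L_2,3\varepsilon n)$-unremovable for any $\mathcal C$.*

So the leading constant in Theorem 3 is optimal, and the upper end of (1) is optimal up to a factor $O(\sqrt\lambda)$. The cryptographic assumption is minimal as well.

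**Theorem 7.** *Let $\mathcal C$ be efficiently samplable. Suppose a sound public watermark has $\|y-w^*\|\le\ell/2$ with overwhelming probability and is $(\mathcal C,L_2,\ell)$-unremovable. Then one-way functions exist.*

Finally, the amount of text in Theorem 5 has to grow with $M$. Otherwise the adversary can use the detector as a training signal. The attack is a boosting argument in the style of [TTV09], and it applies to any way of embedding the watermark.

**Theorem 8.** *Consider a sound public watermark whose detector reads one response to each of $m$ independent contexts from $\mathcal D$. Suppose $\mathbb E\,L_{\rm KL}(w^*,p_y)\le\kappa$. Then an efficient adversary with $8\kappa m^3$ clean examples produces a model $R$ with $\mathbb E\,L_{\rm KL}(w^*,R)\le\kappa$ that is flagged with probability at most $1/4+{\rm negl}(\lambda)$.*

*In particular, unremovability at loss $2\kappa$ against $M$ clean examples requires $m>(M/8\kappa)^{1/3}$.*

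These three theorems are proved in Appendices A.3.7–A.3.9.

**Additional discussion.** Our results establish feasibility. The number of trials in Algorithm 2 is a worst-case bound, and we have run no experiments. The provider is trusted to generate the public key honestly. That key belongs to one release, and we do not handle adversaries who hold several differently watermarked copies of a model.

The bound on the adversary's knowledge is a real restriction. For instance, an adversary who knows half of the weights exactly is not covered by Theorem 3. Side information must also be fixed independently of the public key.

Two questions remain open. One is the polynomial gap between Theorems 5 and 8. The other is public detection from one short autoregressive passage, which neither theorem addresses.

## References

[BRP26] M. Bakshi, S. Rastogi, D. Pruthi. OpenStamp: A watermark for open-source language models. arXiv:2608.27899.

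[BSR25] A. Block, A. Sekhari, A. Rakhlin. GaussMark: A practical approach for structural watermarking of language models. arXiv:2501.13941.

[CGMR24] M. Christ, S. Gunn, T. Malkin, M. Raykova. Provably robust watermarks for open-source language models. arXiv:2410.18861.

[CHN+16] A. Cohen, J. Holmgren, R. Nishimaki, V. Vaikuntanathan, D. Wichs. Watermarking cryptographic capabilities. STOC 2016.

[CL97] I. Cox, J.-P. Linnartz. Public watermarks and resistance to tampering. ICIP 1997.

[DFK91] M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. J. ACM, 1991.

[FD99] T. Furon, P. Duhamel. An asymmetric public detection watermarking technique. Information Hiding 1999.

[FGJ+23] J. Fairoze, S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody, M. Wang. Publicly-detectable watermarking for language models. arXiv:2310.18491.

[For66] G. D. Forney. *Concatenated Codes*. MIT Press, 1966.

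[FOV+25] J. Fairoze, G. Ortiz-Jiménez, M. Vecerik, S. Jha, S. Gowal. On the difficulty of constructing a robust and publicly-detectable watermark. arXiv:2502.04901.

[IL89] R. Impagliazzo, M. Luby. One-way functions are essential for complexity based cryptography. FOCS 1989.

[JW99] A. Juels, M. Wattenberg. A fuzzy commitment scheme. CCS 1999.

[LAB+08] A. Leverrier, R. Alléaume, J. Boutros, G. Zémor, P. Grangier. Multidimensional reconciliation for a continuous-variable quantum key distribution. Phys. Rev. A, 2008.

[LSS26] H. Lin, K. Shahabi, M. J. Song. Unforgeable watermarks for language models via robust signatures. arXiv:2602.15323.

[MS86] V. Milman, G. Schechtman. *Asymptotic Theory of Finite Dimensional Normed Spaces*, with an appendix by M. Gromov. Springer, 1986.

[MSS+26] G. Milis, T. Sander, T. Souček, H. Huang, P. Fernandez. Could LLM watermark detection be public? arXiv:2610.12106.

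[MSZC20] N. Moran, D. Schmidt, Y. Zhong, P. Coady. Noisier2Noise: Learning to denoise from unpaired noisy data. CVPR 2020.

[NY89] M. Naor, M. Yung. Universal one-way hash functions and their cryptographic applications. STOC 1989.

[Rom90] J. Rompel. One-way functions are necessary and sufficient for secure signatures. STOC 1990.

[Ste81] C. Stein. Estimation of the mean of a multivariate normal distribution. Ann. Statist., 1981.

[TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.

[Wyn75] A. Wyner. The wire-tap channel. Bell Syst. Tech. J., 1975.

[YYAS22] R. Yang, Z. Yu, M. H. Au, W. Susilo. Public-key watermarking schemes for pseudorandom functions. CRYPTO 2022.

[ZEF+24] H. Zhang, B. Edelman, D. Francati, D. Venturi, G. Ateniese, B. Barak. Watermarks in the sand: Impossibility of strong watermarking for language models. ICML 2024.

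[ZWB25] Y. Zhao, Z. S. Wu, A. Block. MarkTune: Improving the quality-detectability trade-off in model-embedded LLM watermarking. arXiv:2512.04044.

[ZZS+24] X. Zhao et al. Invisible image watermarks are provably removable using generative AI. NeurIPS 2024.

## A Appendix

### A.1 Concentration bounds

**Fact 3** (Gaussian tails). *If $X\sim\mathcal N(0,1)$ and $a\ge0$, then $\Pr[X\ge a]\le e^{-a^2/2}$. If $G\sim\mathcal N$ and $0<a<1$, then $\Pr\big[\,|\|G\|^2-n|\ge an\big]\le2e^{-a^2n/8}$.*

**Fact 4** (McDiarmid). *Let $f$ be a function of $m$ independent variables that changes by at most $a$ when one variable changes. Then $\Pr[f\ge\mathbb Ef+u]\le\exp(-2u^2/(ma^2))$ for $u\ge0$.*

**Fact 5** (Stein's identity [Ste81]). *If $X\sim\mathcal N(0,1)$ and $f$ is absolutely continuous with $\mathbb E|f'(X)|<\infty$, then $\mathbb E[Xf(X)]=\mathbb Ef'(X)$.*

### A.2 Language models

A *language model* $R$ assigns to each context $c$ a probability vector $R(c)$ over a token alphabet of polynomial size. We write $R(x|c)$ for its entries. The released architecture $p_w$ applies the softmax function to efficiently computable logits, so all its probabilities are positive.

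Contexts come from an efficiently samplable distribution $\mathcal D$ that does not depend on $w^*$, such as a public distribution of questions. A *clean example* is a pair $(c,x)$ with $c\sim\mathcal D$ and $x\sim p_{w^*}(c)$. Given $w^*$, clean examples are independent of each other and of everything else.

The divergences ${\rm KL}$, $\chi^2$ and ${\rm TV}$ between two models are averaged over $c\sim\mathcal D$. We also put $d(R,R')^2=\mathbb E_c\|R(c)-R'(c)\|^2$. A vector $u$ whose entries sum to zero has $\|u\|^2\le\frac12\|u\|_1^2$. With Pinsker's and Jensen's inequalities this gives
$$d^2\le{\rm KL}\le\chi^2,\qquad{\rm TV}\le\sqrt{{\rm KL}/2}.\tag{2}$$

### A.3 Deferred proofs

#### A.3.1 Proof of Lemma 1

Under $Q$, draw $(\mu,\mathsf{aux})$ from its true law, draw $y\sim\mathcal N(\mu,\sigma^2I)$, and draw the $M$ examples from $p_y$. Under $P$, given $(G,\mu,\mathsf{aux})$, we have $y\sim\mathcal N(\mu+\varepsilon G,\sigma^2I)$, and the examples come from $p_{w^*}$ with $w^*=y-\varepsilon G$. Since $y-\mu=\sigma Z+\varepsilon G$,
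$$\iota=\frac{\varepsilon^2\|G\|^2}{2\sigma^2}+\frac\varepsilon\sigma\langle Z,G\rangle+\sum_{i=1}^M\ln\frac{p_{w^*}(x_i|c_i)}{p_y(x_i|c_i)}.$$

By Fact 3, $\langle Z,G\rangle\le\sqrt{2\lambda}\,\|G\|$ except with probability $e^{-\lambda}$. Given $(w^*,y)$, the exponential of the sum has mean $(1+\chi^2)^M$, where $\chi^2=\chi^2(p_{w^*}\|p_y)$. By Markov's inequality, the sum is at most $M\chi^2+\lambda$ except with probability $e^{-\lambda}$. Adding these bounds gives the lemma. ∎

#### A.3.2 Proof of Theorem 1

The constants $\alpha,\delta,q$ depend only on $\eta$. For $C$ large enough, $C\lambda\le b\le n/C$ implies
$$b\le N\ln q\le(1+\alpha)^2b,\qquad Nq\le n,\qquad t+1\le(1+\eta)\sqrt{2b}.\tag{3}$$
Call a trial of Algorithm 2 *active* if $\langle v,G'\rangle>t\|v\|$.

*A high score produces an active trial.* Fix $y$ and $z$ with score at least $t+1$. Let $D=\sqrt{\mathbb E\|v\|^2}$ and $X=\langle v,G'\rangle-t\|v\|$. Since $\mathbb E\|v\|\le D$, we have $\mathbb EX\ge D$. By Hölder's inequality,
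$$D\le\mathbb E\big[\|v\|\,\|G'\|\,\mathbf 1_{X>0}\big]\le D\,\big(\mathbb E\|G'\|^4\big)^{1/4}\Pr[X>0]^{1/4}.$$
As $\mathbb E\|G'\|^4=n^2+2n\le3n^2$, each trial is active with probability at least $1/(3n^2)$. The probability that none is active is at most $e^{-\lambda}$.

Let $\mathcal B(V,U,h,h(s))$ run the adversary and then the detector, and output $s'=\mathsf{Dec}(Uv)$ from the first active trial. If a trial is active and $z$ is not flagged, then $h(s')=h(s)$. We bound the two ways this can happen.

*The case $s'\ne s$.* Fix the best value of $(w^*,\mathsf{aux})$ as advice. An algorithm given $(h,s)$ can sample $G$ and $U$ and run $\mathcal B$. By Fact 1, it finds a second preimage only with negligible probability.

*The case $s'=s$.* Let $F(G,V)$ be the probability that $\mathcal B$ outputs $s$, over its coins and the choice of $s,h,U$ in Algorithm 1. By the definition of $\iota$,
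$$\Pr[s'=s,\ \iota\le b]=\mathbb E_P\big[F\,\mathbf 1_{\iota\le b}\big]\le e^b\,\mathbb E_{\mathcal N\otimes Q}[F].$$

Now work under $\mathcal N\otimes Q$, and condition on $s$ and $V$. For every orthogonal matrix $O$, the pair $(O^{\mathsf T}G,UO)$ has the same law as $(G,U)$. So $U$ is Haar distributed, whatever $s$ and $V$ are. Hence $(V,U,h)$ is independent of $s$.

Fix $(V,U,h)$ and the coins of $\mathcal B$. Its remaining input has $\lambda$ bits, so it has at most $2^\lambda$ possible outputs. Therefore $\mathbb E_{\mathcal N\otimes Q}[F]\le2^{\lambda-k}$. By the choice of $k$, we have $e^b2^{\lambda-k}\le2^{-\lambda}$. ∎

#### A.3.3 Proof of Theorem 2

We first show that any vector correlated with $G$ recovers $s$.

**Lemma 3.** *Fix $s$, a vector $G$ with $\|G\|\le(1+\alpha)\sqrt n$, and a vector $v\ne0$ with $\langle v,G\rangle\ge t_0\|v\|$. For $C$ large enough, $\Pr_U[\mathsf{Dec}(Uv)\ne s]\le3e^{-\lambda}$.*

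*Proof.* Let $u=\mathsf{Enc}(s)$, and let $\rho$ be the cosine of the angle between $v$ and $G$. Then $\rho\ge t_0/((1+\alpha)\sqrt n)$. The case $\rho=1$ is immediate, so assume $\rho<1$.

Let $\Gamma\sim\mathcal N$, and let $\Gamma^\perp$ be its component orthogonal to $u$. The vector $Uv/\|v\|$ is distributed as $\rho u+\sqrt{1-\rho^2}\,\Gamma^\perp/\|\Gamma^\perp\|$. This is a positive multiple of $Au+\Gamma$, where
$$A=\frac{\rho\,\|\Gamma^\perp\|}{\sqrt{1-\rho^2}}-\langle\Gamma,u\rangle.$$
Positive scaling does not affect $\mathsf{Dec}$.

By Fact 3, except with probability $2e^{-\lambda}$, both $\|\Gamma^\perp\|\ge\sqrt n/(1+\alpha)$ and $\langle\Gamma,u\rangle\le\sqrt{2\lambda}$. In that case, using (3),
$$A\ge(1+\alpha)^4\sqrt{2b}-\sqrt{2\lambda}\ge(1+\alpha)^3\sqrt{2b}\ge(1+2\alpha)\sqrt{2N\ln q}.$$
So $Au$ adds at least $(1+2\alpha)\sqrt{2\ln q}$ to the correct position of each block.

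Call block $j$ *bad* if the entry of $\Gamma$ at position $a_j$ is at most $-\alpha\sqrt{2\ln q}$, or if another entry of $\Gamma$ in that block is at least $(1+\alpha)\sqrt{2\ln q}$. When the bound on $A$ holds, every other block is read correctly.

Without any conditioning, the blocks are bad independently, each with probability at most $q^{-\alpha^2}+q^{1-(1+\alpha)^2}\le\delta/2$. By Fact 4, more than $\delta N$ are bad with probability at most $e^{-\delta^2N/2}\le e^{-\lambda}$. A union bound finishes the proof. ∎

Now fix $w^*$ and $z$, and consider one trial. The vector $v=\mathsf{Rep}(w^*+\varepsilon(G+G'),z)$ depends only on $G+G'$ and the coins of $\mathsf{Rep}$. The difference $G'-G\sim\mathcal N(0,2I)$ is independent of both. By Fact 3,
$$\Pr\big[\langle v,G'-G\rangle>2\sqrt\lambda\,\|v\|\big]\le e^{-\lambda}.$$
Also $\|G\|>(1+\alpha)\sqrt n$ with probability at most $e^{-\lambda}$.

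Outside these two events, an active trial has $\langle v,G\rangle>t_0\|v\|$, so $(G,v)$ satisfies the hypotheses of Lemma 3. Given $G$, the pair $(s,U)$ is independent of $(G',v)$. So the trial returns $\mathsf{true}$ with probability at most $5e^{-\lambda}$ in total. Summing over the $3\lambda n^2$ trials proves the theorem. ∎

#### A.3.4 Proofs of Theorems 3 and 4

Both follow from the next lemma and a computation of the score.

**Lemma 4.** *For every $\eta\in(0,1]$ there is a constant $C$ with the following property. Given $n\ge C\lambda$, $\varepsilon>0$ and a repair procedure, there is a sound public watermark with $y\sim\mathcal N(w^*,\varepsilon^2I)$. For every $\sigma$ satisfying (1) and every $\sigma$-uncertain $\mathcal C$, an efficient adversary has negligible probability of producing an unflagged $z$ such that*
$$\mathsf{score}_{\varepsilon'}(y,z)\ge(1+\eta)\,\frac{\varepsilon'\sqrt n}{\sigma}\quad\text{for all }\varepsilon'\in[\varepsilon/n,\varepsilon].\tag{4}$$

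*Proof.* Define $\zeta$ by $(1+\zeta)^4=1+\eta$. Let $b=C_0\lambda$, where $C_0$ is large in terms of $\zeta$, and take $C$ large in terms of $C_0$. For $0\le j\le\lceil\log_{1+\zeta}n\rceil$, let $\varepsilon_j=\varepsilon_0(1+\zeta)^{-j}$, with $\varepsilon_0$ chosen so that $\sum_j\varepsilon_j^2=\varepsilon^2$. The ratio $\varepsilon_0/\varepsilon$ is bounded below in terms of $\zeta$.

Release $y=w^*+\sum_j\varepsilon_jG_j$ with independent $G_j\sim\mathcal N$. For each $j$, run steps 2–4 of Algorithm 1 on $G_j$ with parameters $(\zeta,\varepsilon_j,b)$, using this same $y$. Flag $z$ if any level flags it.

Level $j$ is exactly the basic scheme applied to the weights $w^*+\sum_{i\ne j}\varepsilon_iG_i$. So Theorem 2 and a union bound give soundness. These weights are still $\sigma$-uncertain if we add all the randomness of the other levels to $\mathsf{aux}$. Hence an adversary against the whole scheme is also an adversary against level $j$ alone.

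Put $x_j=\varepsilon_j\sqrt n/\sigma$. By (1), $x_0\ge\sqrt{2b}$ and the last $x_j$ is at most $1$. So some level satisfies
$$(1+\zeta)^{-3}\sqrt{2b}\le x_j\le(1+\zeta)^{-2}\sqrt{2b}.$$
For this level $x_j\ge1$, so $\varepsilon_j\in[\varepsilon/n,\varepsilon]$.

With overwhelming probability $\|G_j\|\le(1+\zeta)\sqrt n$, and Lemma 1 with $M=0$ gives
$$\iota\le\frac12\left(\frac{\sqrt{2b}}{1+\zeta}+\sqrt{2\lambda}\right)^2\le b.$$
By (4), the score at level $j$ is at least $(1+\zeta)^4x_j\ge(1+\zeta)\sqrt{2b}$. Now apply Theorem 1. ∎

*Proof of Theorem 3.* Take $\mathsf{Rep}(w,z)=w-z$. Then $v=y-z+\varepsilon'G'$, so
$$\mathsf{score}_{\varepsilon'}(y,z)=\frac{\varepsilon'n}{\sqrt{\|y-z\|^2+\varepsilon'^2n}}.$$
With overwhelming probability $\|y-w^*\|\le2\varepsilon\sqrt n$. Suppose also that $\|z-w^*\|\le(1-\eta)\sigma\sqrt n$. For $C\ge6/\eta$, the denominator is at most
$$\big((1-\eta)\sigma+3\varepsilon\big)\sqrt n\le(1-\eta/2)\,\sigma\sqrt n.$$
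So (4) holds with $\eta/2$ in place of $\eta$, and Lemma 4 applies. ∎

*Proof of Theorem 4.* We use the Knothe map, as in Gromov's proof of the isoperimetric inequality [MS86].

Consider first an ideal repair procedure. Put $a=w-z$. For each $i$, draw $X$ uniformly from the slice
$$\{X\in4B:\ X_1=a_1,\dots,X_{i-1}=a_{i-1}\}.$$
Set $v_i=1$ if $X_i\le a_i$, and $v_i=-1$ otherwise. If the slice has zero $(n-i+1)$-dimensional volume, set $v_i=1$. Always $\|v\|=\sqrt n$.

Let $f_i(a)$ be the density of $X_i$ at $a_i$, or $0$ for a degenerate slice. The derivative of $\mathbb E[v_i\mid a]$ in $a_i$ is $2f_i(a)$. For $a=y-z+\varepsilon'G'$, Fact 5 gives
$$\mathbb E\langle v,G'\rangle=2\varepsilon'\,\mathbb E\sum_if_i(a).$$
If $a$ is interior to $4B$, the conditional densities multiply to $1/\operatorname{vol}(4B)$. By the AM–GM inequality,
$$\sum_if_i(a)\ge\frac{n}{4\operatorname{vol}(B)^{1/n}}\ge\frac{3n}{4\sigma}.$$

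Suppose $z-w^*\in B$ and $y-w^*\in B$. The second condition holds with overwhelming probability. Since $\varepsilon'\le\varepsilon$, we then have $a\in3B$ except with some negligible probability $\nu$ over $G'$. Hence
$$\mathbb E\langle v,G'\rangle\ge\tfrac32(1-\nu)\,\varepsilon'n/\sigma.$$

It remains to implement the procedure. For $a\in3B$, each slice contains a ball of radius $2^{-{\rm poly}(\lambda)}$ about $a$ within its affine hull. So it can be sampled in polynomial time to total variation error $n^{-3}$ [DFK91]. We always stop the sampler at this time bound, and output $v_i=1$ if it fails.

These changes alter $\mathbb E\langle v,G'\rangle$ by at most $2n(n^{-3}+\sqrt\nu)$. This is $o(\varepsilon'n/\sigma)$, because $\varepsilon'n/\sigma\ge\varepsilon/\sigma\ge n^{-1/2}$. So (4) holds with $\eta=1/4$ for large $\lambda$, and Lemma 4 applies. ∎

#### A.3.5 Proof of Theorem 5

Regard the sampling of $z=(c_i,x_i)_{i\le m}$ as part of the adversary, and apply Theorem 1 with $\eta=1$. It suffices to show that, except with negligible probability, a good release and a model with $L_{\rm KL}(w^*,R)\le\ell$ give $\iota\le b$ and score at least $2\sqrt{2b}$.

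*Knowledge.* With overwhelming probability $\|G\|\le1.1\sqrt n$ and the bound of Lemma 1 holds. Using $\frac12(a+a')^2\le\frac34a^2+\frac32a'^2$, a good release then has
$$\iota\le n\varepsilon^2/\sigma^2+3\lambda+M\kappa\le b.$$

For the rest of the proof, fix a good release and such an $R$. The examples $(c_i,x_i)$ are independent and identically distributed.

*Numerator of the score.* It equals $\frac\varepsilon m\sum_iH(c_i,x_i)$. By (2) and $\kappa\le\ell$,
$${\rm TV}(R,p_y)\le\sqrt{\ell/2}+\sqrt{\kappa/2}\le\sqrt{2\ell}.$$
So the mean of $H$ under $R$ is at least $\gamma-2\beta\sqrt{2\ell}\ge3\gamma/4$. By Fact 4, the numerator is at least $\varepsilon\gamma/2$ except with probability $\exp(-m\gamma^2/(32\beta^2))\le e^{-\lambda}$.

*Denominator of the score.* It equals $D(z)=\big(\mathbb E_{G'}\|\mathsf{Rep}(w,z)\|^2\big)^{1/2}$, where $w=y+\varepsilon G'$. Since $\|g_w\|\le\sqrt2$, for each fixed $w$,
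$$\mathbb E_z\|\mathsf{Rep}(w,z)\|^2\le\big\|\mathbb E_c\,J_w(c)^{\mathsf T}(p_w(c)-R(c))\big\|^2+\frac2m.$$
For a unit vector $a$, Cauchy–Schwarz gives
$$\mathbb E_c\big\langle J_w(c)a,\ p_w(c)-R(c)\big\rangle\le\big\|\mathbb E_c\,J_w(c)^{\mathsf T}J_w(c)\big\|_{\rm op}^{1/2}\ d(p_w,R).$$
So the first term is at most $d(p_w,R)^2/r$ when the bound in condition 1 of Definition 7 holds. It is at most $2$ otherwise.

By (2), condition 3, and the triangle inequality through $p_y$ and $p_{w^*}$,
$$\big(\mathbb E_{G'}\,d(p_w,R)^2\big)^{1/2}\le2\sqrt\kappa+\sqrt\ell\le3\sqrt\ell.$$
As $m$ is polynomial in $\lambda$, for large $\lambda$ we get
$$\mathbb E_zD(z)^2\le9\ell/r+2e^{-\lambda}+2/m\le9\ell/r+4/m.$$

Changing one example changes $D(z)$ by at most $2\sqrt2/m$. By Fact 4, except with probability $e^{-\lambda}$,
$$D(z)\le3\sqrt{\ell/r}+4\sqrt{\lambda/m}\le\frac{7\varepsilon\gamma}{\sqrt{Cb}}.$$

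The score is therefore at least $\sqrt{Cb}/14$, which exceeds $2\sqrt{2b}$ for large $C$. ∎

#### A.3.6 Proof of Lemma 2

The Jacobian is the linear map $A\mapsto A\phi(c)$. It has operator norm $1$, and $\mathbb E_c\|A\phi(c)\|^2\le\|A\|_F^2/r$. This gives condition 1.

Fix $c$. Let $p=p_y(c)$ and $\xi=G'\phi(c)$, which is a standard Gaussian vector indexed by tokens. Then $p_w(x|c)=p_xe^{\varepsilon\xi_x}/S$, where $S=\sum_xp_xe^{\varepsilon\xi_x}$. By Jensen's inequality,
$$\mathbb E\,{\rm KL}\big(p\,\|\,p_w(c)\big)=\mathbb E\ln S\le\varepsilon^2/2.$$
This gives condition 3.

By Fact 5,
$$H(c,x)=\varepsilon^{-1}\,\mathbb E\langle p_w(c)-e_x,\xi\rangle=\mathbb E\big[1-\|p_w(c)\|^2\big]\in[0,1].$$
Applying Jensen's inequality to each term,
$$H(c,x)=\sum_{i\ne j}p_ip_j\,\mathbb E\,e^{\varepsilon(\xi_i+\xi_j)-2\ln S}\ge e^{-\varepsilon^2}\big(1-\|p\|^2\big).$$
This gives condition 2.

For the last claim, take instead $p=p_{w^*}(c)$ and $\xi=G\phi(c)$. Then
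$$1+\chi^2\big(p\,\|\,p_y(c)\big)=\sum_{i,j}p_ip_j\,e^{\varepsilon(\xi_j-\xi_i)}.$$
Its mean is at most $e^{\varepsilon^2}\le1+2\varepsilon^2$. ∎

#### A.3.7 Proof of Theorem 6

(a) The adversary outputs $\mu$. The pair $(w^*,\mu)$ is independent of the provider's coins, so by soundness $\mu$ is flagged with negligible probability. By Fact 3, $\|\mu-w^*\|\le(1+\eta)\sigma\sqrt n$ with overwhelming probability.

(b) The adversary outputs $z=y+2\varepsilon\sqrt n\,\Gamma$ with $\Gamma\sim\mathcal N$. With overwhelming probability, $\|z-w^*\|\le3\varepsilon n$.

Fix $w^*$ and provider coins for which $\|y-w^*\|\le2\varepsilon\sqrt n$. The law of $z$ is then within total variation distance $1/\sqrt{2\pi}<0.4$ of the law of $w^*+2\varepsilon\sqrt n\,\Gamma$. The latter does not depend on the provider's coins, so by soundness it is flagged with negligible probability. The adversary wins with probability at least $0.6-{\rm negl}(\lambda)$. ∎

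#### A.3.8 Proof of Theorem 7

Let $f$ map the coins of $\mathcal C$ and of $\mathsf{Watermark}$ to $(\mathsf{pk},\mathsf{aux})$. Suppose one-way functions do not exist. By [IL89], there is an efficient $\mathsf{Inv}$ such that, for infinitely many $\lambda$ and uniform coins $\omega$, the pair $(\mathsf{Inv}(f(\omega)),f(\omega))$ is within total variation distance $1/10$ of $(\omega,f(\omega))$.

The adversary runs $\mathsf{Inv}$ and outputs the original weights $w'$ determined by the resulting coins. Then $(w',\mathsf{pk})$ is within distance $1/10$ of $(w^*,\mathsf{pk})$.

With overwhelming probability, $w^*$ is unflagged and within $\ell/2$ of $y$. So the same holds for $w'$ with probability at least $9/10-{\rm negl}(\lambda)$. When both are within $\ell/2$ of $y$, we have $\|w'-w^*\|\le\ell$. This contradicts unremovability. ∎

#### A.3.9 Proof of Theorem 8

Write $p^*=p_{w^*}$ and start from $R_0=p_y$. In round $j$, the adversary picks $i\in[m]$ uniformly and prepares an input for the detector. It fills the positions before $i$ with fresh clean examples, and the positions after $i$ with fresh examples from $R_j$. It also fixes fresh coins for the detector. Let $f_j(c,x)\in\{0,1\}$ be the detector's output when $(c,x)$ is placed in position $i$. The adversary sets
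$$R_{j+1}(x|c)\ \propto\ R_j(x|c)\,e^{-f_j(c,x)/m}.$$
Each $f_j$ is one run of the detector on stored examples. So after polynomially many rounds, the probabilities of $R_j$ are still computable in polynomial time.

Let $\Psi_j=\mathbb E\,{\rm KL}(p^*\|R_j)$. Let $\pi_j$ and $\pi^*$ be the probabilities that $R_j$ and $p^*$ are flagged. All three are averaged over the whole experiment, and $\pi^*$ is negligible by soundness.

Write $\mathbb E_Rf$ for the mean of $f(c,x)$ with $c\sim\mathcal D$ and $x\sim R(c)$. The average over $i$ telescopes, giving
$$\mathbb E\big[\mathbb E_{R_j}f_j-\mathbb E_{p^*}f_j\big]=\frac{\pi_j-\pi^*}m.$$
Hoeffding's lemma says that $\ln\mathbb Ee^{-f/m}\le-\mathbb Ef/m+1/(8m^2)$ for $f\in[0,1]$. Applying it in each context,
$$\Psi_{j+1}-\Psi_j=\mathbb E\Big[\tfrac1m\mathbb E_{p^*}f_j+\mathbb E_c\ln\mathbb E_{x\sim R_j(c)}e^{-f_j(c,x)/m}\Big]\le-\frac{\pi_j-\pi^*}{m^2}+\frac1{8m^2}.$$

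As long as $\pi_j\ge\pi^*+1/4$, each round lowers $\Psi_j$ by at least $1/(8m^2)$. Since $\Psi_0\le\kappa$ and $\Psi_j\ge0$, there is a first index $j^*$ with $\pi_{j^*}<\pi^*+1/4$. It satisfies $j^*\le8\kappa m^2$ and $\Psi_{j^*}\le\kappa$.

The index $j^*$ is not random, so it can be given to the adversary as advice. The adversary outputs $R_{j^*}$, having used at most $8\kappa m^3$ clean examples. By Markov's inequality, its loss is at most $2\kappa$ with probability at least $1/2$. So it wins the game at loss $2\kappa$ with probability at least $1/4-{\rm negl}(\lambda)$. ∎
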